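# An Elementary Proof of the Double-Parallel Monte Carlo Aggregation Theorem, with Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the accuracy bounds of Xue and Liang (2019) for a mixture of recentered subset posteriors, with $n$ observations split into $k=o(n^{1/2})$ subsets. The proof compares each subset posterior directly with the full data posterior, and needs neither a Laplace expansion of posterior moments nor asymptotic normality. Besides weakened forms of the original assumptions, we impose two conditions that formalize steps taken for granted in the original proof. The regularity assumption must hold on all subsets at once, around consistent modes, and the Hessian of the log-likelihood at the true parameter must have finite variance. Two examples show that the theorem is false if either condition is deleted, even when the original assumptions hold almost surely.

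**Keywords:** Divide-and-Combine; Laplace Regularity; Likelihood Ratio; Recentering; Subset Posterior

## 1 Introduction

Markov chain Monte Carlo becomes expensive when every iteration has to read a very large dataset. A common remedy is to split the $n$ observations into $k$ subsets of size $m$, simulate on each subset separately, and merge the output. The statistical question is how much accuracy the merging loses.

Several merging rules have been studied. Scott *et al.* (2016) took weighted averages of draws. Minsker *et al.* (2014) raised each subset likelihood to the power $k$, which gives each subset posterior about the right spread. Li *et al.* (2017) averaged quantiles of these powered posteriors and, for scalar linear functionals, bounded the error in the mean by $o_p(m^{-1/2})$ under a uniform integrability condition. Xue and Liang (2019), in their Double-Parallel algorithm, shifted the powered posteriors to a common mean and mixed them. Wu and Robert (2017) proposed the same rule and studied it through a Bernstein–von Mises argument, and Vyner *et al.* (2022) added a rescaling step.

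The main theorem of Xue and Liang asserts that the mixture reproduces the posterior mean up to $O_p(m^{-1})$. It also asserts that the covariance and the mean squared distance to the true parameter are reproduced up to $o_p(n^{-1})$. Their proof, the only one we know, imports two results. One is the second-order Laplace expansion of posterior moments of Kass *et al.* (1990), which uses six derivatives of the likelihood and four of the prior. The other is a stochastic expansion of the maximum likelihood estimator.

In this paper, we replace both by two observations. Suppose that the mode and curvature of a subset likelihood are within $r\ge n^{-1/2}$ of those of the full likelihood. Then the subset posterior is a translate of the full posterior up to a relative error $O(r)$. Moreover, the translations cancel on average up to $O(r^2)$, because the subset gradients sum to zero at the full data mode. It remains only to check that $r^2$ is typically of order $1/m$. Three derivatives of the likelihood and a locally Lipschitz prior suffice.

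We obtain all three conclusions over the whole original range $k=o(n^{1/2})$, the last two with explicit rates. The hypotheses, however, need a correction: **with its assumptions read as holding almost surely, the theorem as printed is false**, even for Gaussian linear regression with two subsets. We therefore require regularity and consistency uniformly over the subsets, and finite variance of the Hessian. These are conditions B1 and B2 below.

Section 2 states the theorem and a corollary for log-concave likelihoods. Section 3 shows that neither B1 nor B2 can be deleted. Section 4 compares the proof with earlier arguments. The proofs of the theorem and the corollary are in the appendices.

## 2 Subset Posterior Aggregation

Let $X_1,\dots,X_n$ be independent with density $f(x|\theta^*)$, where $\theta^*\in\Theta\subset\mathbb R^p$ and $p$ is fixed. Let $g$ be a prior density, possibly improper. Split the sample, without regard to its values, into subsets $(X_{j1},\dots,X_{jm})$, $j=1,\dots,k$, where $n=km$. With $\ell(x,\theta)=-\log f(x|\theta)$, put

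$$u_j(\theta)=\frac1m\sum_{i=1}^m\ell(X_{ji},\theta)\quad(1\le j\le k),\qquad u_0=\frac1k\sum_{j=1}^k u_j, \tag{1}$$

$$\pi_j(\theta)\propto g(\theta)e^{-nu_j(\theta)}\quad(0\le j\le k). \tag{2}$$

Thus $\pi=\pi_0$ is the full data posterior and $\pi_1,\dots,\pi_k$ are the subposteriors. Let $\mu_j$ and $V_j$ be the mean and covariance of $\pi_j$, and let $\bar\mu$ and $\bar V$ be their averages over $j=1,\dots,k$. The aggregated posterior

$$\tilde\pi(\theta)=\frac1k\sum_{j=1}^k\pi_j(\theta-\bar\mu+\mu_j) \tag{3}$$

has mean $\bar\mu$ and covariance $\bar V$.

Write $B_\delta(\theta)$ for the open ball with center $\theta$ and radius $\delta$. The first three assumptions are weakened forms of those of Xue and Liang.

**A1** The function $\ell(x,\cdot)$ is three times continuously differentiable. There are an estimator $\hat\theta_0$ and positive constants $\varepsilon,M,\eta$ and $c_\delta$ $(0<\delta<\varepsilon)$ such that, for each $\delta$, the following holds for $j=0$ with probability tending to one. The point $\hat\theta_j$ is a local minimizer of $u_j$, the ball $B_\varepsilon(\hat\theta_j)$ lies in $\Theta$, and

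- (i) the second and third partial derivatives of $u_j$ are bounded in absolute value by $M$ on $B_\varepsilon(\hat\theta_j)$;
- (ii) $\det\nabla^2u_j(\hat\theta_j)>\eta$;
- (iii) $u_j\ge u_j(\hat\theta_j)+c_\delta$ on $\Theta\setminus B_\delta(\hat\theta_j)$.

**A2** The point $\theta^*$ is interior to $\Theta$, and $g$ is positive and Lipschitz near $\theta^*$. For some $n_1$, the integral $\int_\Theta(1+\|\theta\|^2)g(\theta)\prod_{i\le n_1}f(X_i|\theta)\,d\theta$ is finite with positive probability.

**A3** $k=o(n^{1/2})$, or equivalently $k=o(m)$.

The original A1 concerns a random function but does not mention probability. Requiring it of every large sample would exclude logistic regression, where the data are separable with positive probability. We therefore read it as holding eventually along almost every sample sequence, with nonrandom bounds. This implies the version above.

The original proof goes beyond these assumptions twice. It applies the Laplace expansion to every subset and averages the $k$ remainders as though their bounds were uniform. It also expands each subset estimator about $\theta^*$ with remainder $O_p(m^{-1})$. The next two conditions formalize these steps.

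**B1** There are subset estimators $\hat\theta_1,\dots,\hat\theta_k$ such that, with probability tending to one, the properties in A1 hold simultaneously for $j=0,\dots,k$ with common constants. Moreover, $\max_{0\le j\le k}\|\hat\theta_j-\theta^*\|\to0$ in probability.

**B2** $E\|\nabla^2\ell(X_1,\theta^*)\|^2<\infty$.

For bounded $k$, B1 adds only consistency to A1, since each subset is itself a random sample.

### Theorem 1

*Under A1–A3, B1 and B2, the moments below exist with probability tending to one, and*

$$E_{\tilde\pi}(\theta)-E_\pi(\theta)=O_p(m^{-1}), \tag{4}$$

$$\mathrm{Var}_{\tilde\pi}(\theta)-\mathrm{Var}_\pi(\theta)=O_p(n^{-1}m^{-1/2})=o_p(n^{-1}), \tag{5}$$

$$d^2(\tilde\pi)-d^2(\pi)=O_p\big(n^{-1}(k/m)^{1/2}\big)=o_p(n^{-1}). \tag{6}$$

*Here $d^2(\nu)=\int\|\theta-\theta^*\|^2\,\nu(d\theta)$ is the squared 2-Wasserstein distance from $\nu$ to the point mass at $\theta^*$.*

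The proof is in Appendix A. Statements (4)–(6) contain the three conclusions of Theorem 1 of Xue and Liang (2019). For log-concave likelihoods, the conditions A1, B1 and B2 can be checked from a single observation.

### Corollary 1

*Let $\Theta$ be open and convex, and let $\ell(x,\cdot)$ be convex and three times continuously differentiable. Suppose that $E\nabla\ell(X_1,\theta^*)=0$, that $E\nabla^2\ell(X_1,\theta^*)$ is positive definite, and that*

$$\nabla\ell(X_1,\theta^*),\qquad \nabla^2\ell(X_1,\theta^*),\qquad \sup_{\theta\in B}\|\nabla^3\ell(X_1,\theta)\| \tag{7}$$

*are square integrable for some ball $B\subset\Theta$ centered at $\theta^*$. Then A2 and A3 imply (4)–(6).*

The proof is in Appendix B. The corollary covers minimal exponential families in their natural parametrization. It also covers logistic regression when the covariates have finite sixth moments and a nonsingular second moment matrix.

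## 3 Two Counterexamples

Both examples satisfy the assumptions of Xue and Liang almost surely, in their original, stronger form. Neither is used in the proof of Theorem 1.

### 3.1 Linear Regression

This example shows that B2 cannot be deleted. Let $Y=\theta Z+e$, where $e\sim N(0,1)$ is independent of $Z$ and $P(Z>t)=t^{-3}$ for $t\ge1$. Take $X=(Y,Z)$, $g\equiv1$ and $k=2$. Each $u_j$ is a quadratic whose coefficients obey the strong law of large numbers. Its second derivative $H_j$ is an average of values of $Z^2$ and tends to $3$. Hence the original assumptions and B1 hold.

The posteriors are exactly normal with means $\hat\theta_j$, and $\hat\theta_0=(H_1\hat\theta_1+H_2\hat\theta_2)/(H_1+H_2)$. Therefore

$$E_{\tilde\pi}(\theta)-E_\pi(\theta)=\frac{(H_2-H_1)(\hat\theta_1-\hat\theta_2)}{2(H_1+H_2)}=\frac{(H_2-H_1)\,\zeta}{2\sqrt{mH_1H_2(H_1+H_2)}},$$

where $\zeta\sim N(0,1)$ is independent of the covariates.

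Now $H_2-H_1$ is an average of $m$ independent copies of a symmetric variable $D$ with $P(|D|>t)\sim2t^{-3/2}$. Such an average, multiplied by $m^{1/3}$, converges in law to a nondegenerate stable distribution (Feller, 1971, Section XVII.5). So the error has exact order $m^{-5/6}$, and (4) fails.

In fact, for $p=1$ the expansion quoted in the original proof already entails B2. Suppose that A1 holds and that the score has mean zero and finite positive variance. The expansion reads $\hat\theta_1-\theta^*=-u_1'(\theta^*)/I+O_p(m^{-1})$, where $I=E\ell''(X_1,\theta^*)$. Inserting it into the Taylor expansion of $u_1'(\hat\theta_1)=0$ gives

$$\{u_1''(\theta^*)-I\}\,u_1'(\theta^*)=O_p(m^{-1}).$$

Since $\sqrt m\,u_1'(\theta^*)$ has a nondegenerate normal limit, $\sqrt m\{u_1''(\theta^*)-I\}$ is bounded in probability. For an i.i.d. average this forces finite variance (Ledoux and Talagrand, 1991, Section 10.1).

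### 3.2 A Model with Remote Modes

This example, in the spirit of Bahadur (1958), shows that B1 cannot be deleted. Divide the positive integers into blocks of sizes $2^s$, $s\ge1$. Define a distribution $(\rho_w)$ by spreading mass proportional to $s^{-5/2}$ evenly over block $s$. If $W\sim\rho$, then $L=-\log\rho_W$ satisfies $EL<\infty$ and $P(L\ge t)\ge ct^{-3/2}$ for $t\ge1$ and some $c>0$.

Fix $b\ge2$ with $b^2/2>EL+1$, and choose disjoint open intervals $J_w\subset(b,b+1)$ of lengths $\rho_w$. Let $\Theta=(-1,1)\cup\bigcup_wJ_w$, $g\equiv1$ and $\theta^*=0$. An observation is an independent pair $(Y,W)$ with $Y\sim N(\theta,1)$. The law of $W$ is $\rho$ if $|\theta|<1$, and is the equal mixture of $\rho$ and the point mass at $w$ if $\theta\in J_w$. Since $\ell''\equiv1$, B2 holds.

For $\theta\in J_w$, the variable $W_i$ contributes to the likelihood ratio against $\theta^*$ the factor

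$$\tfrac12\big(1+e^{L_i}\mathbf 1\{W_i=w\}\big)\in\big[\tfrac12,\,e^{L_i}\big].$$

Let $\bar Y$ and $\bar L$ be the full sample means. Almost surely, for large $n$,

$$u_0(\theta)-u_0(0)\ge\theta^2/2-\theta\bar Y-\bar L>1\qquad\text{on }\textstyle\bigcup_wJ_w.$$

On $(-1,1)$, $u_0$ equals $(\theta-\bar Y)^2/2$ plus a term that is free of $\theta$ and converges. So the original A1 and A2 hold. Also $\pi$ agrees with $N(\bar Y,1/n)$ apart from exponentially small tails, whence $E_\pi(\theta)=\bar Y+o_p(n^{-1})$ and $d^2(\pi)=O_p(n^{-1})$.

Take $k=\lfloor m^{3/4}\rfloor$, which satisfies A3. With probability tending to one, all subset means satisfy $|\bar Y_j|\le1/2$. Since $nP(L\ge m^{11/10})\to\infty$, with probability tending to one some observation also has $L_i\ge m^{11/10}$. For the subset $j$ containing it,

$$\int_{J_{W_i}}e^{-n\{u_j(\theta)-u_j(0)\}}d\theta\ge e^{(k-1)L_i-Cn},\qquad \int_{-1}^1e^{-n\{u_j(\theta)-u_j(0)\}}d\theta\le2e^{n/8},$$

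where $C$ is a constant. Because $(k-1)L_i/n\to\infty$, this subposterior concentrates on $(b,b+1)$, and $\mu_j\ge\bar Y_j+1$ for large $n$.

For every other subset, $\mu_j$ is at least the mean of $N(\bar Y_j,1/n)$ truncated to $(-1,1)$, which exceeds $\bar Y_j-1/n$ for large $n$. Thus, with probability tending to one,

$$E_{\tilde\pi}(\theta)\ge\bar Y+1/k-1/n.$$

Since $1/k$ is of larger order than both $1/m$ and $n^{-1/2}$, both (4) and (6) fail.

## 4 Discussion

The original argument expands the moments of $k+1$ posteriors and then subtracts. The argument here subtracts the densities first, so no posterior moment has to be evaluated. The skewness corrections, the inverse information matrices and the expansion theorems behind them all disappear. The remaining tools are Taylor's theorem, elementary inequalities, and the fact that a likelihood ratio has mean at most one. Every remainder is controlled by one quantity $r_j$, which also justifies averaging over a growing number of subsets.

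The individual devices are not new. Linearizing each subset's estimating equation at its own root appears in Lin and Xi (2011), and the order $1/m$ for the effect of averaging estimators is familiar from Zhang *et al.* (2013) and Rosenblatt and Nadler (2016). Rescaling by $\sqrt n$ and separating near from far parameters is standard in Bernstein–von Mises proofs, including that of Wu and Robert (2017). Bounding an integrated likelihood ratio by Markov's inequality is classical; see Schwartz (1965). What we add is the direct comparison of each subposterior with the full posterior, which lets these devices suffice, together with the correction of the hypotheses.

## Appendix A

### Proof of Theorem 1

The case $k=1$ is trivial, so let $k\ge2$ and let $n$ be large. Constants $C$, and those implied by $O(\cdot)$, are nonrandom and independent of $n$, $k$ and $j$. Put

$$H_j=\nabla^2u_j(\hat\theta_j),\qquad r_j=\|\hat\theta_j-\hat\theta_0\|+\|H_j-H_0\|+n^{-1/2},\qquad R^2=\frac1k\sum_{j=1}^kr_j^2.$$

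When (i) and (ii) hold, the positive semidefinite matrix $H_j$ has all eigenvalues at least $2\lambda:=\eta/(pM)^{p-1}$, and $\nabla^2u_j$ is $C$-Lipschitz on $B_\varepsilon(\hat\theta_j)$. So we can fix a nonrandom $\delta<\varepsilon$ for which the eigenvalues of $\nabla^2u_j$ are at least $\lambda$ on $B_\delta(\hat\theta_j)$. Shrink $\delta$ so that $g$ is Lipschitz and bounded away from zero on $B_{2\delta}(\theta^*)$.

Let $G$ be the event that, for all $j=0,\dots,k$, the properties in A1 hold with this $\delta$, $\|\hat\theta_j-\theta^*\|<\delta/2$, and

$$\Lambda_j:=\int_\Theta(1+\|\theta\|^2)\,g(\theta)\,e^{-m\{u_j(\theta)-u_j(\theta^*)\}}\,d\theta\le n^2.$$

Steps 1 and 2 are deterministic and take place on $G$.

**Step 1: the shifts cancel.** Since $\nabla u_j(\hat\theta_j)=0$, Taylor's theorem gives

$$\nabla u_j(\hat\theta_0)=H_j(\hat\theta_0-\hat\theta_j)+O(r_j^2)=H_0(\hat\theta_0-\hat\theta_j)+O(r_j^2).$$

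By (1), the left sides average to $\nabla u_0(\hat\theta_0)=0$. Hence

$$\frac1k\sum_{j=1}^k(\hat\theta_j-\hat\theta_0)=O(R^2). \tag{8}$$

**Step 2: the shapes agree.** Under $\pi_j$, the variable $z=\sqrt n(\theta-\hat\theta_j)$ has density proportional to

$$q_j(z)=g(\hat\theta_j+z/\sqrt n)\,e^{-U_j(z)},\qquad U_j(z)=n\{u_j(\hat\theta_j+z/\sqrt n)-u_j(\hat\theta_j)\},$$

with $q_j=0$ where $\theta\notin\Theta$. For $\|z\|<\delta\sqrt n$, Taylor's theorem gives

$$\tfrac\lambda2\|z\|^2\le U_j(z)\le C\|z\|^2,\qquad U_j(z)=\tfrac12z^TH_jz+O(\|z\|^3/\sqrt n).$$

There $|U_j-U_0|\le Cr_j(1+\|z\|^3)$, and the prior factors in $q_j$ and $q_0$ are bounded and differ by $O(r_j)$. From $|e^{-x}-e^{-y}|\le|x-y|e^{-\min(x,y)}$ we get

$$|q_j(z)-q_0(z)|\le Cr_j(1+\|z\|^3)e^{-\lambda\|z\|^2/2}.$$

For $\|z\|\ge\delta\sqrt n$, (iii) and $u_j(\hat\theta_j)\le u_j(\theta^*)$ give $U_j(z)\ge(n-m)c_\delta+m\{u_j(\theta)-u_j(\theta^*)\}$. Since $n-m\ge n/2$,

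$$\int_{\|z\|\ge\delta\sqrt n}(1+\|z\|^2)\,q_j\,dz\le Cn^{1+p/2}e^{-nc_\delta/2}\Lambda_j=O(n^{-1/2}).$$

Combining the two regions yields

$$\int q_j\ge\frac1C,\qquad\int(1+\|z\|^2)\,q_j\le C,\qquad\int(1+\|z\|^2)\,|q_j-q_0|\le Cr_j.$$

By the first two bounds, the last two remain valid when each $q_j$ is divided by its integral. The normalized densities have means $\sqrt n(\mu_j-\hat\theta_j)$ and covariances $nV_j$. These are therefore bounded, and lie within $O(r_j)$ of their values at $j=0$:

$$\mu_j-\mu_0=\hat\theta_j-\hat\theta_0+O(r_j/\sqrt n),\qquad V_j-V_0=O(r_j/n).$$

Averaging over $j$, and using (8) and $n^{-1/2}\le r_j$, we obtain

$$\bar\mu-\mu_0=O(R^2),\qquad\bar V-V_0=O(R/n),\qquad\mu_0-\hat\theta_0=O(n^{-1/2}). \tag{9}$$

**Step 3: $R$ is small.** Let $s_j=\nabla u_j(\theta^*)$, and set $m_0=n$ and $m_j=m$ for $j\ge1$. For a fixed unit vector $v$, Taylor's theorem gives, on $G$,

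$$\sqrt{m_j}\,v^Ts_j-C\le m_j\{u_j(\theta^*)-u_j(\theta^*-v/\sqrt{m_j})\}.$$

The right side is a log-likelihood ratio against the true parameter, so its exponential has mean at most one. Let $v$ run over the coordinate vectors and their negatives. The inequality $x^2\le e^x+e^{-x}$ then gives $E[\mathbf 1_G\|s_j\|^2]\le C/m_j$. On $G$, strong convexity gives $\lambda\|\hat\theta_j-\theta^*\|\le\|s_j\|$, so

$$E\big[\mathbf 1_G\|\hat\theta_j-\theta^*\|^2\big]\le C/m_j. \tag{10}$$

Also $H_j=\nabla^2u_j(\theta^*)+O(\|\hat\theta_j-\theta^*\|)$ on $G$. By B2, the sample averages $\nabla^2u_j(\theta^*)$ have a common mean and entries of variance $O(1/m_j)$. Therefore $E[\mathbf 1_Gr_j^2]\le C/m$, and

$$E[\mathbf 1_GR^2]\le C/m. \tag{11}$$

**Step 4: $P(G)\to1$.** By B1, only the bounds on $\Lambda_j$ need proof. For a set $S$ of $n_1$ indices, put

$$\Lambda(S)=\int_\Theta(1+\|\theta\|^2)\,g(\theta)\prod_{i\in S}\frac{f(X_i|\theta)}{f(X_i|\theta^*)}\,d\theta.$$

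By A2, there is a $K$ with $\alpha:=P\{\Lambda(S)\le K\}>0$. If $S$ lies in subset $j$, integrating out the other observations gives $E[\Lambda_j\mathbf 1\{\Lambda(S)\le K\}]\le K$, again because likelihood ratios have mean at most one. Subset $j$ contains $\lfloor m/n_1\rfloor$ disjoint such sets $S$, so

$$P(\Lambda_j>n^2)\le(1-\alpha)^{\lfloor m/n_1\rfloor}+mK/n^2.$$

The sum over $j=1,\dots,k$ tends to zero by A3. Finally, $\Lambda_0\le k^{-1}\sum_{j\ge1}\Lambda_j$ by (1) and the convexity of the exponential.

**Conclusion.** By (11) and Step 4, $R^2=O_p(m^{-1})$, so (9) gives (4) and (5). By (9) and (10), $\mu_0-\theta^*=O_p(n^{-1/2})$. Hence

$$\begin{aligned}d^2(\tilde\pi)-d^2(\pi)&=\|\bar\mu-\mu_0\|^2+2(\bar\mu-\mu_0)^T(\mu_0-\theta^*)+\operatorname{tr}(\bar V-V_0)\\&=n^{-1}\,O_p\big(k/m+(k/m)^{1/2}+m^{-1/2}\big).\end{aligned}$$

Since $k/m\to0$, this is (6). ∎

## Appendix B

### Proof of Corollary 1

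B2 is assumed, so it suffices to verify A1 and B1. Let $\tau=(k/m)^{1/4}$, which tends to zero by A3. By Chebyshev's inequality and a union bound, outside an event of probability $O(k/(m\tau^2))=o(1)$, all subset averages of the three quantities in (7) are within $\tau$ of their expectations. The full data averages then are too.

Consequently there are constants $\varepsilon,\lambda>0$ such that, for large $n$ and all $j=0,\dots,k$:

- the second and third derivatives of $u_j$ are uniformly bounded on $B_{2\varepsilon}(\theta^*)\subset B$;
- the eigenvalues of $\nabla^2u_j$ are at least $\lambda$ on that ball;
- $\|\nabla u_j(\theta^*)\|\le\tau$.

By Taylor's theorem, $u_j>u_j(\theta^*)$ on the sphere of radius $3\tau/\lambda$ about $\theta^*$. So $u_j$ has a minimizer $\hat\theta_j$ inside this sphere, which gives uniform consistency, (i) and (ii).

For $\delta<\varepsilon$, Taylor's theorem gives $u_j\ge u_j(\hat\theta_j)+\lambda\delta^2/2$ on the sphere of radius $\delta$ about $\hat\theta_j$. By convexity the same bound holds outside that sphere. This is (iii), and Theorem 1 applies. ∎
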